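\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof That Laminar Equilibrium May Not Exist\\ in Resource Selection Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A laminar equilibrium is an outcome at which no coalition from a given hierarchy can help one of its members without hurting another. Caskurlu, Ekici and Kizilkaya showed that a resource selection game with strictly increasing costs may have no such outcome, which refuted a conjecture of Anshelevich, Caskurlu and Hate. Their proof analyzes a game with $14052$ agents and $2001$ resources. We give a short, self-contained proof with $68$ agents and $21$ resources, in which the viable coalitions are the singletons, two halves and the grand coalition. Apart from unilateral moves, it uses one exchange within a half and one Pareto improvement. We also give a short proof of their complementary theorem that a laminar equilibrium exists when there are two resources.
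\end{abstract}

\section{Introduction}

Whether a game has a stable outcome depends on which groups of agents are able to act together. Resource selection games (RSGs) show this clearly. Each agent picks one resource and pays a cost that increases strictly with the number of its users. If agents act alone, a stable outcome always exists. If every group may deviate whenever one member gains and none loses, then existence already fails for three agents and two identical resources \cite{FT}. Two intermediate notions concern us here:

\begin{itemize}
\item[-] \textbf{Partition Equilibrium:} The groups that may deviate are the blocks of a fixed partition of the agents. Feldman and Tennenholtz \cite{FT} proposed this notion. Anshelevich et al.\ \cite{ACH} proved that every RSG has, for every partition, a partition equilibrium that is also a Nash equilibrium.

\item[-] \textbf{Laminar Equilibrium:} The groups that may deviate form a hierarchy, so any two are disjoint or nested. Anshelevich et al.\ conjectured that existence extends to this case. Caskurlu et al.\ \cite{CEK} disproved the conjecture, and confirmed it for two resources and for identical resources.\footnote{All comparisons and statement numbers refer to the arXiv version of \cite{CEK}.}
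\end{itemize}

Later work by the authors of \cite{CEK} treats computational questions \cite{CEKcomp} and identical resources with restricted access \cite{CEKsing}. We know of no earlier simplification of their counterexample. \textbf{This paper contributes the following:}

\begin{itemize}
\item[-] In Section~\ref{sec:laminar}, we give a short proof of the non-existence theorem \cite[Theorem~8]{CEK} (Theorem~\ref{thm:main} below). It retains the sharper conclusion of \cite[Corollary~9]{CEK}: Nash equilibrium, partition equilibrium and Pareto efficiency can be jointly unattainable (Corollary~\ref{cor:three}).

\item[-] In Appendix~A, we give a short proof of the existence theorem for two resources \cite[Theorem~6]{CEK} (Theorem~\ref{thm:two} below). Moving a single agent replaces the two-color theorem and the three-case analysis of the original proof.
\end{itemize}

The ingredients of our example come from \cite{CEK}. These are the three kinds of resources, the large resource that becomes cheap when it loses a user, the three-level coalition structure, and the exchange in part (2) of our proof. The saving comes from running the argument in the opposite direction. The original proof starts with the grand coalition, and uses two different Pareto improvements to locate all but at most seven of the $1000$ most expensive resources. It then applies the pigeonhole principle twice to find a block that can deviate. We start with the blocks, and design the game so that they forbid even one small resource from being among the most expensive. With two blocks, the deviating block is found by noting that two of any three agents lie in the same one. A single Pareto improvement then disposes of all the remaining Nash equilibria. Table~\ref{tab:compare} compares the two proofs.

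\begin{table}[h]
\centering
\begin{tabular}{||l||c|c||}\hline
 & Caskurlu et al.\ \cite{CEK} & This paper\\ \hline
Agents & $14052$ & $68$\\
Resources & $2001$ & $21$\\
Blocks of the partition & $6$ & $2$\\
Description of the Nash equilibria & quoted from \cite{ACH} & proved directly\\
Further parts of the proof & $6$ & $2$\\
Deviations by the grand coalition & $2$ & $1$\\ \hline
\end{tabular}
\caption{The Two Non-Existence Proofs}
\label{tab:compare}
\end{table}

\section{The Equilibrium Notions}

We follow the terminology of \cite{CEK}. Consider a strategic form game with a finite, non-empty set $N$ of cost-minimizing agents. A \emph{coalition} is a non-empty set $c\subseteq N$, and a \emph{coalition structure} is a family $C$ of coalitions. We write $\mathcal{P}_{=1}(N)$ for the family of singletons.

A \emph{deviation} by $c$ changes the strategies of members of $c$ only. It is \emph{profitable} if it raises the cost of no member of $c$ and lowers the cost of at least one. A strategy profile is \emph{$C$-stable} if no $c\in C$ has a profitable deviation from it. A $C$-stable profile is called

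\begin{itemize}
\item[-] a \textbf{Nash equilibrium} if $C=\mathcal{P}_{=1}(N)$;
\item[-] \textbf{Pareto efficient} if $C=\{N\}$;
\item[-] a \textbf{partition equilibrium} if $C$ is a partition of $N$;
\item[-] a \textbf{laminar equilibrium} if $C$ is \emph{laminar}, meaning that any two of its coalitions are disjoint or nested.
\end{itemize}

\section{Resource Selection Games}

An RSG consists of the agents $N$, a finite set $M$ of \emph{resources}, and a strictly increasing \emph{cost function} $f_i:\mathbb{Z}_{\geq0}\to\mathbb{R}$ with $f_i(0)=0$ for each $i\in M$. Every agent chooses one resource. A strategy profile is recorded as an \emph{allocation} $a=(a_i)_{i\in M}$, where $a_i$ is the set of users of $i$. The \emph{load} of $i$ is $|a_i|$, and each of its users pays $f_i(|a_i|)$.

\subsection{Existence and Non-Existence of Laminar Equilibrium}
\label{sec:laminar}

We first state the positive result. Its proof is in Appendix~A, and nothing else in the paper depends on it.

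\begin{theorem}[due to Caskurlu et al.\ \cite{CEK}]
\label{thm:two}
Every RSG with two resources has a $C$-stable allocation for every laminar coalition structure $C$.
\end{theorem}

The following game shows that the restriction on the number of resources cannot be dropped.

\begin{example}
\label{ex:game}
There are $68$ agents and $21$ resources. Each resource $i$ has a \emph{base load} $\ell_i$ and a \emph{base cost} $\beta_i$:
\begin{itemize}
\item[-] $4$ resources are \emph{small}, with $\ell_i=2$ and $\beta_i=9$;
\item[-] $16$ resources are \emph{medium}, with $\ell_i=3$ and $\beta_i=10$;
\item[-] $1$ resource is \emph{large}, with $\ell_i=9$ and $\beta_i=10$.
\end{itemize}
The base loads sum to $65$. The cost functions, all strictly increasing, are
\[
f_i(k)=
\begin{cases}
k & \text{if } k<\ell_i,\\
\beta_i & \text{if } k=\ell_i,\\
10+(k-\ell_i) & \text{if } k>\ell_i.
\end{cases}
\]
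\end{example}

\begin{theorem}[due to Caskurlu et al.\ \cite{CEK}]
\label{thm:main}
There are an RSG and a laminar coalition structure $C$ for which no allocation is $C$-stable.
\end{theorem}

\begin{proof}
Split the agents of Example~\ref{ex:game} into halves $c_1,c_2$ of $34$ agents each, and take the laminar structure
\[
C=\mathcal{P}_{=1}(N)\cup\{c_1,c_2\}\cup\{N\}.
\]
Suppose that $a$ is $C$-stable. Call resource $i$ \emph{low} if its load is $\ell_i$, and \emph{high} if its load is $\ell_i+1$. Every high resource costs $11$. The proof has one part for each level of $C$.

\medskip
\noindent\textbf{(1)} \emph{Three resources are high and the other $18$ are low.}

\smallskip
Since $68>65$, some resource is above its base load, so some agent pays at least $11$. No resource is below its base load, since that agent could move there and pay at most $10$. The excesses $|a_i|-\ell_i$ are therefore non-negative and sum to $3$. In particular some resource is low, and a newcomer to it would pay $11$. Hence nobody pays more than $11$, and every excess is $0$ or $1$.

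\medskip
\noindent\textbf{(2)} \emph{No small resource is high.}

\smallskip
Suppose that a small resource $z$ is high. Two of its three users belong to the same half $c$. There is a low resource $i$ for which $k=|c\cap a_i|$ satisfies
\[
k=0,\qquad\text{or}\qquad k=1\text{ and $i$ is not small.}
\]
Otherwise, as at most three of the $18$ low resources are small, we would have $|c|\geq 2+2\cdot18-3=35$.

Let $c$ send $k+1$ members from $z$ to $i$, and send its $k$ members on $i$ to $z$. Then $i$ becomes high and $z$ becomes low. The members now on $i$ pay $11$, as they did before. At least one member is now on $z$, and each such member pays $9$ instead of $10$ or $11$. No other member is affected, so the deviation is profitable, a contradiction.

\medskip
\noindent\textbf{(3)} \emph{The grand coalition has a profitable deviation.}

\smallskip
By (1) and (2), the small resources have $8$ users in total, who pay $9$. Everyone else pays at least $10$. The three high resources have at least $12$ users in total, who pay $11$. Reassign all agents as follows:
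\begin{itemize}
\item[-] The $8$ agents who paid $9$ take the large resource and pay $8$.
\item[-] Twelve agents who paid $11$ take the small resources, three on each, and pay $11$.
\item[-] The other $48$ agents take the medium resources, three on each, and pay $10$.
\end{itemize}
Nobody loses and the first $8$ agents gain. This contradicts the $C$-stability of $a$.
\end{proof}

\begin{corollary}
\label{cor:three}
There are an RSG and a partition of its agents into two blocks for which no allocation is simultaneously a Nash equilibrium, a partition equilibrium and Pareto efficient. The cost functions can be taken from a set of three convex functions.
\end{corollary}

\begin{proof}
For the partition $\{c_1,c_2\}$, the three properties together amount to the $C$-stability ruled out above. Replacing each $f_i$ by $2^{f_i}-1$ preserves all comparisons between costs. The new functions are convex, because $2^{f_i(k)}$ at least doubles whenever $k$ increases by one.
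\end{proof}

\begin{remark}
With one more exchange, $44$ agents and $13$ resources suffice. Keep only $8$ medium resources and use halves of size $22$. Parts (1) and (3) carry over, with $10$ low resources and with $24$ agents in the last group.

In part (2), the exchange shows that $c$ has at least one member on each low small resource and at least two on every other low resource. So the other half $c'$ has at most one member on $z$, at most one on each low small or medium resource, and at most seven on the large resource if it is low. Fix a low medium resource $y$ and let $k=|c'\cap a_y|\leq1$. If $c'$ had three or more members on a high resource, it could exchange $k+1$ of them with its $k$ members on $y$. This would hurt no member and help one who stays behind. Thus $c'$ has at most two members on each of the two high resources other than $z$. Counting over the three high and ten low resources gives $|c'|\leq(1+2+2)+(9+7)=21$, a contradiction.
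\end{remark}

\appendix
\section*{Appendix A}

As in \cite[Appendix~B]{CEK}, we choose an extremal allocation under a criterion that rewards spreading coalitions over both resources. Part (1) below reproves one direction of the stability criterion given there. The new point is to score each coalition separately and give priority to the smaller ones. It then suffices to move one agent, and the effect on larger coalitions can be ignored.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Adding the singletons keeps $C$ laminar, so assume that it contains them. Let $\alpha>0$ be the minimum of $\max\{f_1(|a_1|),f_2(|a_2|)\}$ over all allocations, and call an allocation \emph{admissible} if it attains this minimum. Let $\beta_i\geq0$ be the largest value of $f_i$ that is less than $\alpha$. It exists because $f_i(0)<\alpha\leq f_i(|N|)$. A coalition with $k_i$ members on resource $i$ is given the \emph{score}
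\[
k_1k_2\,(1+\beta_1k_1+\beta_2k_2).
\]
List the coalitions of $C$ in non-decreasing order of size. Choose an admissible allocation $a$ whose list of scores is lexicographically largest. Suppose that some $c\in C$ has a profitable deviation from $a$, leading to an allocation $b$.

\medskip
\noindent\textbf{(1)} \emph{We describe the deviation.}

\smallskip
The loads must change, or else the total cost of $c$ would stay the same. Name the resources so that the load of resource $1$ falls and that of resource $2$ rises. At $b$, resource $2$ has a user from $c$, so it costs at most $\alpha$. Hence $b$ is admissible. Both $f_1(|b_1|)$ and $f_2(|a_2|)$ are less than $\alpha$, so minimality of $\alpha$ gives $f_1(|a_1|)=f_2(|b_2|)=\alpha$. The loads change by exactly one, since at an intermediate pair of loads both costs would be less than $\alpha$. Thus the two resources cost $(\alpha,\beta_2)$ at $a$ and $(\beta_1,\alpha)$ at $b$.

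Let $k_i=|c\cap a_i|$. At $b$, the coalition has $k_1-1$ members on resource $1$, and these must include the $k_2$ members who paid $\beta_2$. Therefore
\[
k_1>k_2,\qquad\text{and}\qquad \beta_1\leq\beta_2\ \text{ if }k_2>0. \tag{$*$}
\]
A member who gains must also end on resource $1$. According to whether that member started on resource $1$ or $2$, we get
\[
k_1\geq k_2+2,\qquad\text{or}\qquad k_2>0\ \text{ and }\ \beta_1<\beta_2. \tag{$**$}
\]

\medskip
\noindent\textbf{(2)} \emph{If a coalition satisfies $(*)$, moving one member from resource $1$ to resource $2$ does not lower its score. If it also satisfies $(**)$, the score rises.}

\smallskip
If $k_2=0$, the score starts at zero, stays non-negative, and becomes positive when $k_1\geq2$. If $k_2>0$, the factors $k_1k_2$ and $1+\beta_1k_1+\beta_2k_2$ are positive. They increase by $k_1-k_2-1\geq0$ and $\beta_2-\beta_1\geq0$ respectively, and $(**)$ makes one of these increases positive.

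\medskip
\noindent\textbf{(3)} \emph{We improve the list of scores by moving one agent.}

\smallskip
Each non-singleton coalition in $C$ is partitioned by its maximal proper subsets in $C$. If it has a strict majority on resource $1$, so does one of these parts. Starting from $c$, descend through such parts to a singleton $\{j\}$. Then $j\in a_1$, and every $c'\in C$ with $j\in c'\subseteq c$ has a strict majority on resource $1$. Each such $c'$ satisfies $(*)$, since if it has a member on resource $2$ then so does $c$.

Move $j$ alone to resource $2$. The new allocation has the same loads as $b$, so it is admissible. By laminarity, a coalition listed before $c$ either omits $j$ or is one of the coalitions $c'$ above. By (2), none of their scores falls, while the score of $c$ rises. This contradicts the choice of $a$, so $a$ is $C$-stable.
\end{proof}

\end{document}
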